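# Resolution Limits of Passivity-Based Fault Localisation in Lossy Transmission-Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear fault can be located when its occurrence time is unknown and only its passivity is assumed. The network consists of lossy single-conductor Telegrapher lines in any topology, and is in steady state before the fault. The faulty edge is known, and one voltage is measured over a finite frequency band with error $\varepsilon$. For strictly passive faults built from lumped dynamics and delays, and outside explicit borderline cases, the best possible local resolution follows one of four laws. It is a power of $\varepsilon$, of order $1/\log(1/\varepsilon)$, of order $1/\sqrt{\log(1/\varepsilon)}$, or bounded away from zero even for exact data. Right half-plane zeros, the fault inception angle and the strength of echoes decide which law applies. We find the exact exponent in the first law and the exact constant in the second. The constant in the third is exact on radial networks with lumped loads and faults, for all but countably many loss levels. A case study gives a critical fault resistance in closed form.

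## I. Introduction

An operator searching for a fault usually has a good model of the line and none of the fault. What can be trusted is that the fault generates no energy. Selvaratnam, Moreschini, Das, Parisini and Sandberg [1] proposed to localise faults from this fact alone. They reconstruct the fault voltage and current at each candidate position, penalise violations of passivity over a frequency band, and prove that the true position has zero cost. They leave open whether other positions explain the data equally well, and what effect noise has.

These questions are hardest when no measurement is redundant. With one sensor and one fault port, each nearby position reproduces the data exactly for some apparent impedance. The only evidence against a wrong position is that this impedance is not passive, and the violation lies outside the measured band. We compute how much of this evidence reaches the band, with bounds in both directions.

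For lossy single-conductor networks and strictly passive faults (Assumptions 1 and 2), the outcome is as follows.

| Situation | Best local resolution | Theorem |
|---|---|---|
| The fault-to-sensor transfer function has right half-plane zeros that move with the fault | $\varepsilon^{\alpha+o(1)}$ | 1 |
| Regular location, AC voltage magnitude falling at the fault time | $\sim \mathrm{const}/\log(1/\varepsilon)$ | 2 |
| Regular location, rising or DC voltage, strong echoes | $\asymp 1/\sqrt{\log(1/\varepsilon)}$ | 3 |
| Regular location, rising or DC voltage, weak echoes | an interval of positions fits exactly | 3 |

Regularity is a minimum-phase condition that always holds in radial networks. Each of the first two rows needs one further nondegeneracy condition, stated in its theorem. The last row shows that the unknown-fault problem of [1] need not have a unique solution. The middle rows show that, where passivity does identify the location in a radial network, it can do so at only a logarithmic rate. The last two laws also extend to balanced three-phase faults. The idea behind the logarithmic laws is that data of accuracy $\varepsilon$ test passivity at a high frequency $\omega$ for a duration proportional to $\log(1/\varepsilon)/\omega^2$, and no longer.

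Single-sensor localisation by time reversal is developed in [2]. The role of resonances in its resolution is analysed in [3], and noise limits for phasor-based fault classification are studied in [4]. These works do not treat all passive impedances as competing explanations. Passivity is used to locate oscillation sources in [5]. Our formulation is an instance of model validation [6], [7], and is related to band-limited causality tests [8].

The closest mathematical work is that of Grabovsky and Hovsepyan [9], [10], who study power laws for extrapolating analytic and passive responses to a fixed frequency. Theorem 1 is of that type, and its proof uses the classical two-constants theorem and Walsh interpolation [11], [12]. Theorems 2 and 3 are the main contribution. There the decisive frequencies tend to infinity, and the passivity constraint sets the constant. Their proofs draw on Sarason's interpolation theorem [13], his link between the Volterra operator and singular inner functions [14], and the standard $\bar\partial$ correction [15, Ch. VIII].

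Section II formulates the problem and Section III describes the network impedances. Section IV proves the resolution laws, Section V gives case studies, and Section VI concludes.

### A. Nomenclature

*1) Functions.* Let $j$ be the imaginary unit, $\mathbb C^+$ the open right half-plane, and $\mathcal H_\infty$ the bounded analytic functions on it. A function is *real* if $f(\bar s)=\overline{f(s)}$. To *symmetrise* $f$ is to replace it by $(f(s)+\overline{f(\bar s)})/2$. The passive impedances are
$$\mathcal P:=\{\Psi\in\mathcal H_\infty \mid \Psi \text{ is real},\ \operatorname{Re}\Psi\ge0\}.$$
The supremum norm on a set $K$ is $\|\cdot\|_K$. For an operator, $\operatorname{Re}A:=(A+A^*)/2$. The letter $C$ denotes constants independent of the small parameters and of the competing fault.

*2) Delay algebra.* Let $\mathcal A$ consist of all sums $f=f^\sharp+f^\circ$, where

- $f^\sharp$ is a uniform limit of finite sums $\sum c_ie^{-t_is}$ with $t_i\ge0$;
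- $f^\circ\in\mathcal H_\infty$ is continuous up to the imaginary axis and vanishes as $|s|\to\infty$.

By Bohr's theory, finitely many functions $f^\sharp$ have a relatively dense set of common vertical almost periods, at any tolerance. Hence $f^\sharp$ is a limit of vertical translates of $f$, the set $\mathcal A$ is a closed subalgebra of $\mathcal H_\infty$, and $\sharp$ is a homomorphism. Write $f(\infty)$ for the limit of $f$ as $\operatorname{Re}s\to\infty$. All stable proper rational functions lie in $\mathcal A$.

*3) Finite horizons.* If $f$ is bounded and analytic on some right half-plane, $[f]_T$ is the causal system with transfer function $f$, acting on $\mathcal L_2(0,T)$. The map $f\mapsto[f]_T$ is multiplicative, and $[e^{-Ts}]_T=0$. Define the passivity index
$$\lambda_T(f):=\inf_{\|x\|=1}\operatorname{Re}\langle[f]_Tx,x\rangle .$$
It is non-increasing in $T$, and for $f\in\mathcal H_\infty$ it tends to $\inf\operatorname{Re}f$.

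Sarason's theorem [13] states that $\|[f]_T\|=\min_{p\in\mathcal H_\infty}\|f+e^{-Ts}p\|_\infty$ for $f\in\mathcal H_\infty$. Applying it to $1-\epsilon(f-c)$, with $\epsilon>0$ small, gives
$$\lambda_T(f)>c\ \Longrightarrow\ \exists p\in\mathcal H_\infty,\ \operatorname{Re}(f+e^{-Ts}p)>c. \tag{1}$$

## II. Problem Formulation

### A. Network modelling

**Assumption 1 (Network).** The network is a finite connected graph. Each edge is a single-conductor line obeying the Telegrapher's equation, with its own constants $\mathbf L,\mathbf C,\mathbf R,\mathbf G>0$. Each node is either held by an ideal voltage source, or carries a shunt admittance in $\mathcal P\cap\mathcal A$ and a current source, both possibly zero. The voltage is measured at one node of the second kind. Before the fault, the network is in a known steady state of frequency $\omega_0\ge0$.

As in [1], the faulty edge is known. Positions $d\in(0,L)$ along it are measured in travel time. Its propagation constant and characteristic impedance are then
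$$\gamma(s)=\sqrt{s+\mathbf R/\mathbf L}\,\sqrt{s+\mathbf G/\mathbf C},\qquad Z_c(s)=\sqrt{\frac{\mathbf Ls+\mathbf R}{\mathbf Cs+\mathbf G}}.$$
Let $Z_d$ be the driving-point impedance of the healthy network at $d$, and $g_d$ its transfer impedance from $d$ to the sensor.

Write the pre-fault voltage on the edge as $v(d,t)=m(d)\cos(\omega_0t+\varphi(d))$. The Laplace transform of $t\mapsto v(d,\theta+t)$ is
$$E_{d,\theta}(s)=\frac{s\,v(d,\theta)+\partial_tv(d,\theta)}{s^2+\omega_0^2}. \tag{2}$$

### B. Fault localisation

We use the fault model of [1]: an impedance $\Psi\in\mathcal P$, initially at rest, is switched between position $d$ and ground at time $\theta\in[0,T_f]$. By superposition, the resulting change in sensor voltage has transform
$$X_{d,\theta,\Psi}=-\frac{g_d\,E_{d,\theta}\,e^{-\theta s}}{\Psi+Z_d}. \tag{3}$$
It is observed on the segment used in the passivity cost of [1],
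$$K:=\{\beta+j\omega\mid |\omega|\le\omega_B\},\qquad \beta,\omega_B>0.$$

**Assumption 2 (True fault).** The true fault has location $\ell\in(0,L)$, time $t_f\in(0,T_f)$ and impedance $\Phi\in\mathcal P\cap\mathcal A$, with $\operatorname{Re}\Phi\ge r>0$. Moreover $v(\ell,t_f)\ne0$, and $\partial_tv(\ell,t_f)\neq0$ if $\omega_0>0$. The response $X:=X_{\ell,t_f,\Phi}$ has no zeros on $K$.

If $X\not\equiv0$, the last condition excludes only countably many $\beta$. Put $E:=E_{\ell,t_f}$ and
$$\sigma:=-\partial_tv(\ell,t_f)/v(\ell,t_f).$$
Thus $\sigma>0$ if the voltage magnitude is falling when the fault occurs, $\sigma<0$ if it is rising, and $\sigma=0$ for DC.

**Problem 1 (Unknown passive fault).** Given $Y$ with $\|Y-X\|_K\le\varepsilon$, estimate $\ell$ without knowing $t_f$ or $\Phi$.

The smallest set guaranteed to contain the location of a passive fault is
$$\mathcal S(Y):=\{d\mid \exists\theta\in[0,T_f],\ \exists\Psi\in\mathcal P,\ \|X_{d,\theta,\Psi}-Y\|_K\le\varepsilon\}.$$
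It is governed by the *separation*
$$\delta(d):=\inf_{\theta\in[0,T_f],\ \Psi\in\mathcal P}\|X_{d,\theta,\Psi}-X\|_K. \tag{4}$$
Indeed, $\mathcal S(Y)\subseteq\{\delta\le2\varepsilon\}$ for every admissible $Y$, while $\mathcal S(X)\supseteq\{\delta<\varepsilon\}$. For a small fixed $h_0>0$, we therefore call
$$\operatorname{res}(\varepsilon):=\sup\{|h|\le h_0\mid\delta(\ell+h)<\varepsilon\}$$
the *local resolution*. None of the laws below changes when $\varepsilon$ is doubled. They are thus attained by $\mathcal S(Y)$, and no method with a guarantee can improve on them.

## III. Impedance Modelling

**Lemma 1.** There exist $a_1,a_2,c_0,c_1,c_2\in\mathcal A$ such that, for all $d\in(0,L)$,
$$g_d=a_1e^{-\gamma d}+a_2e^{-\gamma(L-d)},\qquad Z_d=c_0+c_1e^{-2\gamma d}+c_2e^{-2\gamma(L-d)}. \tag{5}$$
Moreover, $\inf\operatorname{Re}Z_d>0$ and $Z_d(\infty)=Z_\infty:=\frac12\sqrt{\mathbf L/\mathbf C}$.

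*Proof.* We have $\gamma-s,\ Z_c^{\pm1}\in\mathcal A$ and $\inf\operatorname{Re}\gamma>0$. So $e^{-\gamma x}\in e^{-xs}\mathcal A$ and $(1\pm e^{-\gamma x})^{-1}\in\mathcal A$ for $x>0$.

The admittance matrix of a line of length $x$ has eigenvectors $(1,\pm1)$ and eigenvalues $Z_c^{-1}\tanh(\gamma x/2)$ and $Z_c^{-1}\coth(\gamma x/2)$. Their real parts are positive on the imaginary axis, because the line dissipates. They stay away from zero at high frequency, because $Z_c$ has a positive limit and $\sup|e^{-\gamma x}|<1$.

Hence the nodal admittance matrix $\mathcal Y$, with source-held nodes grounded, has entries in $\mathcal A$, and $\operatorname{Re}\mathcal Y$ is uniformly positive definite. A Neumann series in $I-\epsilon\mathcal Y$ shows that $\mathcal Z:=\mathcal Y^{-1}$ has entries in $\mathcal A$, and $\operatorname{Re}\mathcal Z$ is also uniformly positive definite. Inserting a node at $d$ gives $\inf\operatorname{Re}Z_d>0$.

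A unit current at $d$ acts on the rest of the network like the currents
$$w_d=(\sinh\gamma(L-d),\ \sinh\gamma d)^\top/\sinh\gamma L$$
injected at the ends of the edge. Therefore
$$g_d=\mathcal Z_{se}w_d,\qquad Z_d=Z_c\frac{\sinh\gamma d\,\sinh\gamma(L-d)}{\sinh\gamma L}+w_d^\top\mathcal Z_{ee}w_d .$$
Here the subscripts select the sensor and the two ends, with zero entries at grounded nodes. Expanding proves the remaining claims. ∎

Let $q_d:=a_2e^{-\gamma(L-d)}/g_d$ and $q:=q_\ell$. With $h:=d-\ell$ throughout,
$$g_d/g_\ell=e^{-\gamma h}\big(1+q(e^{2\gamma h}-1)\big). \tag{6}$$
Reversing the orientation of the edge replaces $q$ by $1-q$.

**Definition 1.** A *moving zero* is a pole of $q$ in $\mathbb C^+$. The location $\ell$ is *regular* if, for one orientation of the edge, $q\in e^{-ts}\mathcal A$ for some $t>0$. That orientation is then used.

**Lemma 2 (Bridges).** If the faulty edge lies on no cycle, then $\ell$ is regular, with the edge oriented away from the sensor.

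*Proof.* Let $Y_x$ be the input admittance of the part of the network beyond position $x$. By the proof of Lemma 1, $Y_x\in\mathcal A$ and $\operatorname{Re}Y_x>0$. By reciprocity, $g_x$ is the voltage at $x$ due to a unit current at the sensor. By (5), the accompanying line current is $(1-2q_x)g_x/Z_c$. So
$$q_x=(1-Z_cY_x)/2\in\mathcal A.$$
For $x>\ell$, the ratio $g_x/g_\ell$ is $Y_\ell$ times a transfer impedance of the part beyond $\ell$, so it lies in $\mathcal A$. Finally, $q=e^{-\gamma(x-\ell)}q_x\,g_x/g_\ell$. ∎

*Remark 1 (Loops):* Moving zeros do occur. Consider a ring of distortionless lines with equal $Z_c$, loaded only at the sensor. If the two routes from $\ell$ to the sensor have gains $e^{-\tau_is-\alpha_i}$, then $1/q=1+e^{(\tau_2-\tau_1)s+\alpha_2-\alpha_1}$. There are moving zeros exactly when one route is both slower and less attenuated than the other.

## IV. Localisation Limits

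Assumptions 1 and 2 hold throughout this section.

### A. Algebraic analysis

The *apparent impedance* at $(d,\theta)$ is the real meromorphic function
$$F:=(\Phi+Z_\ell)\,\frac{g_d}{g_\ell}\,\frac{E_{d,\theta}}{E}\,e^{-(\theta-t_f)s}-Z_d. \tag{7}$$
Substituting it for $\Psi$ in (3) gives $X$. For $\Psi\in\mathcal P$, put $D:=(F-\Psi)/(1+\Psi)$.

A *rival sequence* consists of $h_n\to0$, $\theta_n\in[0,T_f]$, $\Psi_n\in\mathcal P$ and positive $\varepsilon_n\to0$, such that
$$\|X_{\ell+h_n,\theta_n,\Psi_n}-X\|_K\le\varepsilon_n.$$
The associated quantities carry the subscript $n$.

**Lemma 3.** For $d$ in a compact subset of $(0,L)$, we have $\|X_{d,\theta,\Psi}-X\|_K\asymp\|D\|_K$, uniformly in $\theta$ and $\Psi$. Along any rival sequence, $\theta_n\to t_f$, and $\Psi_n\to\Phi$ locally uniformly on $\mathbb C^+$.

*Proof.* By (3) and (7),
$$X_{d,\theta,\Psi}-X=X\,\frac{F-\Psi}{\Psi+Z_d}.$$
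On $K$ we have $|X|\asymp1$ and $|\Psi+Z_d|\asymp|1+\Psi|$, which proves the first claim.

For the second, take any subsequence with $\theta_n\to\theta$, and let $F_*$ be the apparent impedance at $(\ell,\theta)$. Then $\Psi_n=(F_n-D_n)/(1+D_n)\to F_*$ on $K$. By normality and the identity theorem, this convergence is locally uniform on $\mathbb C^+$, and $\operatorname{Re}F_*\ge0$. Thus
$$(\Phi+Z_\ell)(E_{\ell,\theta}/E)\,e^{-(\theta-t_f)s}$$
has positive real part. The first factor has bounded argument and the second is rational. Following the argument up a vertical line shows that $\theta=t_f$, so $F_*=\Phi$. ∎

Near $(\ell,t_f)$, equation (2) gives
$$\frac{E_{d,\theta}}E=\frac{v(d,\theta)}{v(\ell,t_f)}\cdot\frac{s-\sigma(d,\theta)}{s-\sigma},\qquad \sigma(d,\theta):=\omega_0\tan(\omega_0\theta+\varphi(d)). \tag{8}$$
Define the *phase-matched time*
$$\vartheta(h):=t_f-\frac{\varphi(\ell+h)-\varphi(\ell)}{\omega_0},$$
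with $\vartheta(h):=t_f$ for DC. At $\theta=\vartheta(h)$, the ratio (8) is a constant $1+O(h)$.

Now suppose that $\ell$ is regular, and define the *echo terms*
$$A_+:=(\Phi+Z_\ell)q-c_2e^{-2\gamma(L-\ell)},\qquad A_-:=-c_1e^{-2\gamma\ell}.$$
Fix $t_0>0$ with $A_\pm\in e^{-2t_0s}\mathcal A$, and put
$$G_h:=\Phi+A_+(e^{2hs}-1)+A_-(e^{-2hs}-1).$$
For small $h$, the functions $e^{t_0s}(G_h-\Phi)$ are uniformly bounded on $\mathbb C^+$. Let $\eta:=\theta-t_f+h$ be the mismatch in arrival time. Since $\gamma-s$ is bounded, (5)–(7) give
$$F+Z_d=e^{-\eta s}\,\frac{E_{d,\theta}}E\,\big(G_h+Z_d+O(h)\big), \tag{9}$$
where $O(h)$ refers to the $\mathcal H_\infty$ norm.

### B. What the band reveals

Let $u$ be the continuous function on $\mathbb C^+$ that is harmonic off $K$, equals $1$ on $K$, and vanishes on the imaginary axis and at infinity. It is the Green potential of a symmetric, atomless positive measure $\nu$ on $K$ [12, Sec. II.5]:
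$$u(s)=\int_K\log\left|\frac{s+\bar w}{s-w}\right|d\nu(w).$$
The integrand equals $\frac12\log\big(1+4\beta\operatorname{Re}s/|s-w|^2\big)$. Therefore
$$u(s)=(b+o(1))\operatorname{Re}(1/s)\quad\text{as }|s|\to\infty,\qquad b:=2\beta\,\nu(K). \tag{10}$$
We call $b$ the *effective bandwidth*.

The two-constants theorem states that $\|f\|_\infty\le C$ and $\|f\|_K\le C\varepsilon$ imply $|f|\le C\varepsilon^u$. If $\ell$ is regular, then (8), (9) and Lemma 3 allow us to apply it along any rival sequence, giving
$$\left|e^{-|\eta_n|s}\,\frac{s-\sigma}{s+|\sigma|}\,D_n(s)\right|\le C\varepsilon_n^{u(s)},\qquad s\in\mathbb C^+. \tag{11}$$
Write $\Lambda_n:=b\log(1/\varepsilon_n)$.

**Lemma 4 (Finite-horizon passivity).** Let $\ell$ be regular, and take a rival sequence. Let $s_n:\mathbb C^+\to\mathbb C^+$ be analytic, and let $f$ be bounded and analytic on $\operatorname{Re}z>1$. Suppose that, for each such $z$,
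$$|s_n(z)|\to\infty,\qquad \limsup|\eta_ns_n(z)|\le1,\qquad F_n(s_n(z))\to f(z),$$
$$\liminf\Lambda_n\operatorname{Re}\big(1/s_n(z)\big)\ge T\operatorname{Re}z.$$
Then $\lambda_T(f)\ge0$.

*Proof.* The function $S_n:=(1-\Psi_n)/(1+\Psi_n)$ satisfies $\|S_n\|_\infty\le1$ and
$$2D_n=S_n(1+F_n)-(1-F_n).$$
Along a subsequence, $S_n\circ s_n\to S$ with $\|S\|_\infty\le1$. By (10) and (11),
$$|S(1+f)-(1-f)|\le Ce^{-T\operatorname{Re}z},\qquad\operatorname{Re}z>1.$$
Hence $[S]_T(I+[f]_T)=I-[f]_T$. Since $[S]_T$ is a contraction, $\|x-[f]_Tx\|\le\|x+[f]_Tx\|$ for all $x$, which is the claim. ∎

Let $\rho:=Z_\infty/(\Phi(\infty)+Z_\infty)\in(0,1)$, and define
$$\kappa_\pm:=\sup\{T>0\mid\lambda_T(e^{\mp1/s})\ge\rho\}. \tag{12}$$
Let $V$ be the Volterra operator $(Vx)(t)=\int_0^tx$ on $\mathcal L_2(0,1)$. Then $[e^{\mp1/s}]_T$ is unitarily equivalent to $e^{\mp TV}$. The constants $\kappa_\pm$ depend on the network and the fault only through $\rho$.

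**Lemma 5.** We have $0<\kappa_\pm<\infty$, and $\lambda_T(e^{\mp1/s})>\rho$ for $T<\kappa_\pm$.

*Proof.* Positivity holds because $e^{\mp TV}\to I$ as $T\to0$. For $f=e^{\mp1/s}$ and $x(t)=e^{-\bar zt}$ with $z\in\mathbb C^+$,
$$\langle[f]_Tx,x\rangle\to f(z)/(2\operatorname{Re}z)\quad\text{as }T\to\infty.$$
Choosing $z$ with $\operatorname{Re}f(z)<0$ proves finiteness.

Let $T<T'<\kappa_\pm$. On either horizon, $\operatorname{Re}[f]-\rho I$ is positive semidefinite and equals $(1-\rho)I$ plus a compact operator. If $\lambda_T(f)=\rho$, it has a null vector on $(0,T)$. The translates of this vector by $t\in[0,T'-T]$ annihilate the quadratic form on $(0,T')$, and so lie in its kernel. They are linearly independent, whereas that kernel is finite-dimensional. ∎

**Lemma 6 (Delay mismatch).** Let $\ell$ be regular. Along a rival sequence with $\pm\eta_n>0$, we have $\limsup|\eta_n|\Lambda_n\le\kappa_\pm$.

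*Proof.* Suppose $|\eta_n|\Lambda_n\ge T$ along a subsequence, and take $s_n(z)=1/(|\eta_n|z)$. By Lemma 3, $\eta_n\to0$, so $\operatorname{Re}s_n(z)\to\infty$. By (9),
$$F_n(s_n(z))\to(\Phi(\infty)+Z_\infty)(e^{\mp1/z}-\rho).$$
Lemma 4 now gives $T\le\kappa_\pm$. ∎

### C. What the band hides

Choose distinct nodes $\zeta_1,\dots,\zeta_N\in K$, closed under conjugation, whose empirical distribution tends to $\nu/\nu(K)$ as $N\to\infty$. Put
$$B(s):=\prod_{i=1}^N\frac{s-\zeta_i}{s+\bar\zeta_i},\qquad \Lambda:=2\beta N.$$
Then $(b/\Lambda)\log|B|\to-u$ locally uniformly on $\mathbb C^+\setminus K$. The maximum principle and the continuity of $u$ give the first bound below, and $\log(1+x)\le x$ gives the second, for $|\operatorname{Im}s|>\omega_B$:
$$\|B\|_K\le e^{-(1+o(1))\Lambda/b},\qquad |B(s)|\ge\exp\Big(-\frac{\Lambda\operatorname{Re}s}{(|\operatorname{Im}s|-\omega_B)^2}\Big). \tag{13}$$

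Suppose that $\ell$ is regular, $\|E_{d,\theta}/E\|_\infty\le C$, and some $\Psi\in\mathcal P$ agrees with $F$ at the nodes. By (9), $e^{-|\eta|s}D$ is uniformly bounded. It is divisible by $B$, so Lemma 3 yields
$$\delta(d)\le C\|B\|_K\le e^{-(1+o(1))\Lambda/b}. \tag{14}$$

The next lemma shows that sufficiently late echoes can be altered at high frequency without changing the values at the nodes.

**Lemma 7 (Masking).** Let $h\to0$ and $N=N(h)$, with $\limsup\Lambda h^2\le c$. Let $t>0$. Let $\psi\in C^1(\mathbb R)$ have compactly supported derivative, and suppose $t\xi^2>c$ on its support. Then there exist $M_h\in\mathcal H_\infty$ such that
$$\sup_{\omega\in\mathbb R}\big|(BM_h)(j\omega)-\psi(h\omega)e^{-jt\omega}\big|\to0.$$

*Proof.* Put $U(s):=\psi(h\operatorname{Im}s)\,e^{-ts}/B(s)$. By (13), there is $a>0$ such that $|e^{-ts}/B|\le e^{-a\operatorname{Re}s}$ on the support of $U$, for small $h$. So $U$ is bounded and $C^1$ on the closed half-plane. Its derivative $\bar\partial U$ is supported in $|\operatorname{Im}s|\le C/|h|$ and satisfies $|\bar\partial U|\le C|h|e^{-a\operatorname{Re}s}$.

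The Cauchy transform
$$W(s):=\frac1\pi\int_{\mathbb C^+}\frac{\bar\partial U(w)}{s-w}\,dA(w)$$
is continuous and solves $\bar\partial W=\bar\partial U$. The disc $|w-s|\le1$ contributes $O(|h|)$ to it. The remainder is at most
$$C|h|\int_0^\infty e^{-ax}dx\int_{|y|\le C/|h|}\frac{dy}{\max\{1,|y-\operatorname{Im}s|\}}=O\Big(|h|\log\frac1{|h|}\Big).$$
Take $M_h:=U-W$. ∎

Delays are handled by a matrix model of the Pick problem. Let $\mathsf Q$ be the lower triangular matrix with diagonal $\zeta_1,\dots,\zeta_N$ and all entries below the diagonal equal to $2\beta$. Identify $\mathbb C^N$ isometrically with the step functions on $N$ equal subintervals of $(0,1)$. Let $P_N$ be the projection onto them, and extend matrices by zero on the orthogonal complement.

**Lemma 8 (Pick matrices and the Volterra operator).**

1. $B(\mathsf Q)=0$. For $f\in\mathcal H_\infty$, $\|f(\mathsf Q)\|\le\|f\|_\infty$ and $\operatorname{Re}f(\mathsf Q)\succeq\inf\operatorname{Re}f$ on $\mathbb C^N$.
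2. If $F$ is real and analytic on $\mathbb C^+$, and $\operatorname{Re}F(\mathsf Q)\succ0$ on $\mathbb C^N$, then some $\Psi\in\mathcal P$ agrees with $F$ at the nodes.
3. $\mathsf Q/\Lambda\to V$ in operator norm.
4. For $f\in\mathcal A$, $\|(f-f(\infty))(\mathsf Q)\,\mathsf Q\|=o(\Lambda)$.

*Proof.* We have $\mathsf Q+\mathsf Q^*=ee^*$, where $e=\sqrt{2\beta}\,(1,\dots,1)^\top$. Clause 1 therefore follows from the Cayley–Hamilton theorem and von Neumann's inequality.

Let $\mathsf Q^*x_i=\bar\zeta_ix_i$ with $x_i\neq0$. Then $(\zeta_i+\bar\zeta_l)x_i^*x_l=(x_i^*e)(e^*x_l)$. In particular $e^*x_i\ne0$, so we may normalise $e^*x_i=1$. Hence
$$x_i^*\big(F(\mathsf Q)+F(\mathsf Q)^*\big)x_l=\frac{F(\zeta_i)+\overline{F(\zeta_l)}}{\zeta_i+\bar\zeta_l}.$$
This is the Pick matrix. When it is positive definite, Pick's theorem [15, Ch. I] gives an interpolant whose Cayley transform has norm less than one. Symmetrising it proves Clause 2.

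Clause 3 follows from the compactness of $V$ and the identity
$$\mathsf Q=\Lambda P_NVP_N+j\operatorname{diag}(\operatorname{Im}\zeta_i).$$

For Clause 4, put $w(s):=s/(s+\Lambda)$. Since $\|\mathsf Q+\Lambda I\|=O(\Lambda)$, it suffices to show that $((f-f(\infty))w)(\mathsf Q)\to0$. By density, we may assume $f=f^\circ$ or $f=e^{-ts}$ with $t>0$. In the first case, $\|fw\|_\infty\to0$.

In the second, fix $\xi_0>0$. Choose $\psi$ with values in $[0,1]$ that vanishes near $0$ and equals $1$ for $|\xi|\ge\xi_0$. Lemma 7, with $h=1/\Lambda$ and $c=0$, gives
$$\|(e^{-ts}-BM_h)w\|_\infty\le\xi_0+o(1).$$
Apply Clause 1 and let $\xi_0\to0$. ∎

### D. Resolution laws

**Theorem 1 (Moving zeros).** Suppose that moving zeros exist and $\sigma$ is not one of them. Let $\alpha$ be the largest value of $u$ at a moving zero. Then $0<\alpha<1$ and
$$\delta(\ell+h)=|h|^{1/\alpha+o(1)}\quad\text{as }h\to0.$$
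Consequently, $\operatorname{res}(\varepsilon)=\varepsilon^{\alpha+o(1)}$.

*Proof.* Moving zeros are discrete and avoid $K$, and the sets $\{u\ge c\}$ are compact for $c>0$. So the maximum is attained at some $p$, and it lies in $(0,1)$.

*Lower bound.* Take a rival sequence. By (7), the functions
$$g_\ell\,e^{-T_fs}\,\frac{s-\sigma}{s+|\sigma|}\,D_n$$
are uniformly bounded on $\mathbb C^+$. On a small circle $\Gamma$ about $p$, the two-constants theorem and Lemma 3 therefore give
$$|F_n-\Psi_n|\le C_\Gamma\,\varepsilon_n^{\min_\Gamma u}.$$
By (6) and (7), $F_n$ has a pole at $p$ of the same order as $q$, with leading Laurent coefficient of size $\asymp|h_n|$. Since $\Psi_n$ is analytic, Cauchy's estimate gives $|h_n|\le C_\Gamma\,\varepsilon_n^{\min_\Gamma u}$. As $\Gamma$ can be arbitrarily small, no rival sequence has $\varepsilon_n=|h_n|^{1/\alpha'}$ with $0<\alpha'<\alpha$.

*Upper bound.* Let $\alpha<\alpha_1<\alpha_2<1$ and $\theta=\vartheta(h)$. The level set $\Gamma=\{u=\alpha_1\}$ is an analytic Jordan curve around $K$. On and inside it, $F-\Phi$ is analytic and $O(h)$. Choose $N$ with $\Lambda\sim(b/\alpha_2)\log(1/|h|)$, so that $|h|/\min_\Gamma|B|\to0$. Define the real function
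$$R(s):=\frac1{2\pi j}\oint_\Gamma\frac{(F-\Phi)(w)}{B(w)}\,\frac{B(w)-B(s)}{w-s}\,dw.$$
Since $|B|\le1$, the difference quotient is uniformly bounded for $w\in\Gamma$ and $s\in\mathbb C^+$. So $\|R\|_\infty\to0$, and $\Psi:=\Phi+R\in\mathcal P$ for small $h$. Inside $\Gamma$,
$$(F-\Psi)(s)=\frac{B(s)}{2\pi j}\oint_\Gamma\frac{(F-\Phi)(w)}{B(w)(w-s)}\,dw.$$
Thus $\delta(\ell+h)\le C\|B\|_K\le|h|^{1/\alpha_2+o(1)}$. Let $\alpha_2\downarrow\alpha$. ∎

At a regular location, a change of position can be offset by a change of fault time. If the voltage magnitude is falling, however, $E$ has a zero at $\sigma\in\mathbb C^+$. No passive impedance can move this zero, so it fixes the inception angle.

**Theorem 2 (Falling voltage).** Suppose that $\ell$ is regular, $\sigma>0$, and $k:=1-\varphi'(\ell)/\omega_0\ne0$. As $h\to0$ with $\pm kh>0$,
$$\log\frac1{\delta(\ell+h)}\sim\frac{\kappa_\pm}{b\,|kh|}.$$
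Consequently,
$$\operatorname{res}(\varepsilon)\sim\frac{\max\{\kappa_+,\kappa_-\}}{|k|\,b\log(1/\varepsilon)}.$$

*Proof.* *Lower bound on $\delta$.* Suppose a rival sequence has $\pm kh_n>0$ and $\Lambda_n=T/|kh_n|$. Evaluate (11) at $s=\sigma$. By (8), (9) and Lemma 3, its left side is $\asymp|\sigma(\ell+h_n,\theta_n)-\sigma|$. Hence
$$\theta_n=\vartheta(h_n)+O\big(\varepsilon_n^{u(\sigma)}\big)=\vartheta(h_n)+o(h_n).$$
So $\eta_n\sim kh_n$, and Lemma 6 gives $T\le\kappa_\pm$.

*Upper bound on $\delta$.* Fix $0<T<\kappa_\pm$ and take $\theta=\vartheta(h)$, so that $\eta\sim kh$. Choose $N$ with $|\eta|\Lambda\to T$. By Lemma 8, $\eta\mathsf Q\to\pm TV$. Each of $e^{-\eta\mathsf Q}-I$, $e^{2h\mathsf Q}-I$ and $e^{-2h\mathsf Q}-I$ is then $\mathsf Q/\Lambda$ times a uniformly bounded matrix.

Up to $O(h)$, both $G_h-\Phi$ and $Z_d-Z_\ell$ are sums of terms $f(e^{2hs}-1)$ and $f(e^{-2hs}-1)$, with $f\in\mathcal A$ fixed and $f(\infty)=0$. By Clause 4 of Lemma 8, their values at $\mathsf Q$ tend to zero. Using (9), and then Clause 4 again, we obtain in operator norm
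$$F(\mathsf Q)=\Phi(\mathsf Q)+(\Phi+Z_\ell)(\mathsf Q)\,(e^{-\eta\mathsf Q}-I)+o(1)=\Phi(\mathsf Q)+\mathsf C+o(1),$$
where $\mathsf C:=(\Phi(\infty)+Z_\infty)(e^{\mp TV}-I)$ is compact. By Lemma 5,
$$\Phi(\infty)I+\operatorname{Re}\mathsf C\succeq r'I\quad\text{for some }r'>0.$$

Put $\mathsf R:=(\Phi-\Phi(\infty))(\mathsf Q)$. It is uniformly bounded and commutes with $\mathsf Q$. Clauses 3 and 4 give $\|\mathsf RV\|\to0$ and $\|V\mathsf R\|\to0$. Since $V$ and $V^*$ have dense ranges, $\mathsf R$ and $\mathsf R^*$ tend to zero strongly.

Take any sequence $h\to0$ and unit vectors $x_h\in\mathbb C^N$. Pass to a subsequence converging weakly to $x$, and write $x_h=P_Nx+y_h$. Then $y_h\to0$ weakly and $\|y_h\|^2\to1-\|x\|^2$. The cross terms vanish in the limit, and $\operatorname{Re}\Phi(\mathsf Q)\succeq r$ on $\mathbb C^N$. Therefore
$$\liminf\operatorname{Re}\langle F(\mathsf Q)x_h,x_h\rangle\ge r'\|x\|^2+r(1-\|x\|^2)>0.$$
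So $\operatorname{Re}F(\mathsf Q)\succ0$ for all small $h$. Clause 2 and (14) now give $\log(1/\delta(\ell+h))\ge(T+o(1))/(b|kh|)$. Let $T\uparrow\kappa_\pm$. ∎

On an edge that lies on no cycle, the same zero also gives global information.

**Proposition 1 (Uniqueness).** Suppose that the faulty edge lies on no cycle and $\sigma>0$. If $\delta(d)=0$, then $m(d)\neq0$ and
$$\varphi(d)-\omega_0d\equiv\varphi(\ell)-\omega_0\ell\pmod\pi.$$

*Proof.* As in Lemma 3, for some $\theta$ the function $F+Z_d$ is analytic with positive real part. In particular, $m(d)\ne0$. The proof of Lemma 2 gives
$$\frac{g_d}{g_\ell}=e^{-\gamma h}\,\frac{1-q_\ell}{1-q_d}=e^{-\gamma h}\,\frac{Z_c^{-1}+Y_\ell}{Z_c^{-1}+Y_d}.$$
This is $e^{-hs}$ times a zero-free analytic function with bounded argument. By (7), boundedness of the argument of $F+Z_d$ forces $\theta=t_f-h$. Analyticity at $\sigma$ forces $E_{d,\theta}(\sigma)=0$, that is, $\omega_0\theta+\varphi(d)\equiv\omega_0t_f+\varphi(\ell)$ modulo $\pi$. ∎

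When $\sigma\le0$, only echoes remain. At frequencies near $\xi/h$, the function $G_h$ behaves like
$$H_\xi:=\Phi^\sharp+A_+^\sharp(e^{2j\xi}-1)+A_-^\sharp(e^{-2j\xi}-1).$$
Define
$$\mu(c):=\inf_{\xi\ne0}\lambda_{c/\xi^2}(H_\xi),\qquad \mu_\infty:=\inf_{\xi,\omega}\operatorname{Re}H_\xi(j\omega),$$
$$\underline\Theta:=\sup\{c\mid\mu(c)>0\},\qquad \overline\Theta:=\sup\{c\mid\mu(c)\ge0\}.$$
The function $\mu$ is non-increasing and tends to $\mu_\infty$.

**Theorem 3 (Rising or constant voltage).** Suppose that $\ell$ is regular and $\sigma\le0$.

1. *(Weak echoes.)* If $\mu_\infty>0$, then at every $d$ near $\ell$ some passive fault produces exactly the true sensor signal, at all frequencies.
2. *(Strong echoes.)* If $\mu_\infty<0$, then $0<\underline\Theta\le\overline\Theta<\infty$, and as $h\to0$,
$$\frac{\underline\Theta+o(1)}{b\,h^2}\le\log\frac1{\delta(\ell+h)}\le\frac{\overline\Theta+o(1)}{b\,h^2}.$$
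Consequently,
$$\underline\Theta+o(1)\le\operatorname{res}(\varepsilon)^2\,b\log(1/\varepsilon)\le\overline\Theta+o(1).$$

*Proof.* For the constructions, take $\theta=t_f-h$, so that $\eta=0$. Since $\sigma<0$ or the supply is DC, the ratio (8) is $1+O(h)$ in $\mathcal H_\infty$. By (9), $F=G_h+O(h)$ in $\mathcal H_\infty$. Two facts hold on the imaginary axis.

- (a) $|G_h(j\omega)-\Phi(j\omega)|\le C|h\omega|$. So there is $\xi_1>0$ such that $\operatorname{Re}G_h(j\omega)\ge r/2$ for $|h\omega|\le2\xi_1$.
- (b) $G_h(j\omega)-H_{h\omega}(j\omega)\to0$ as $h\to0$, uniformly where $|h\omega|$ is bounded away from zero.

If $\mu_\infty>0$, they show that $F\in\mathcal P$ for small $h$. Taking $\Psi=F$ proves Clause 1.

Now let $\mu_\infty<0$, so that $\overline\Theta<\infty$. If $c/\xi^2\le t_0$, then $[H_\xi]_{c/\xi^2}=[\Phi^\sharp]_{c/\xi^2}$. Otherwise $\|H_\xi-\Phi^\sharp\|_\infty\le C\sqrt{c/t_0}$. Since $\operatorname{Re}\Phi^\sharp\ge r$, we have $\mu(c)>0$ for small $c$. Thus $\underline\Theta>0$.

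*Lower bound on $\delta$.* Suppose a rival sequence has $\Lambda_n=c/h_n^2$. Lemma 6 gives $\eta_n=O(h_n^2)$. Fix $\xi\ne0$. By relative density, there are common almost periods $\omega_n$ of $\Phi^\sharp$ and $A_\pm^\sharp$, with tolerances tending to zero, such that $h_n\omega_n\to\xi$.

Put $s_n(z)=z+j\omega_n$. Then $\eta_ns_n(z)\to0$, and (9) gives $F_n(s_n(z))\to H_\xi(z)$. Also
$$\Lambda_n\operatorname{Re}\big(1/s_n(z)\big)\to(c/\xi^2)\operatorname{Re}z.$$
By Lemma 4, $\lambda_{c/\xi^2}(H_\xi)\ge0$. As $\xi$ was arbitrary, $c\le\overline\Theta$.

*Upper bound on $\delta$.* Fix $0<c<c'<\underline\Theta$ and $0<r'<\mu(c')$, and choose $N$ with $\Lambda h^2\to c$. Fix $\xi_2>2\xi_1$ with $t_0\xi_2^2>c$.

For each $\xi$ with $\xi_1\le|\xi|\le\xi_2$, apply (1) to $H_\xi$ with horizon $c'/\xi^2$. The map $\xi\mapsto H_\xi$ is norm continuous. By compactness, we obtain open intervals $I_1,\dots,I_J$ covering this range, horizons $T_i$, and functions $p_i\in\mathcal H_\infty$, such that
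$$T_i\xi^2>c,\qquad\operatorname{Re}(H_\xi+e^{-T_is}p_i)\ge r'/2\qquad(\xi\in I_i).$$
These data do not depend on $h$. Add the sets $I_0=(-2\xi_1,2\xi_1)$ and $I_{J+1}=\{|\xi|>\xi_2\}$, and put
$$T_{J+1}:=t_0,\qquad p_{J+1}:=-e^{t_0s}(G_h-\Phi).$$
The last function is bounded uniformly in $h$.

Let $\psi_0,\dots,\psi_{J+1}$ be a smooth partition of unity subordinate to this cover of $\mathbb R$. For $i\ge1$, let $M_i$ be given by Lemma 7 for $(\psi_i,T_i)$, and define
$$\Psi:=F+B\sum_{i=1}^{J+1}M_ip_i\in\mathcal H_\infty .$$
Almost everywhere on the axis, with each $\psi_i$ evaluated at $h\omega$,
$$\Psi=\psi_0G_h+\sum_{i=1}^J\psi_i\,(G_h+e^{-jT_i\omega}p_i)+\psi_{J+1}\Phi+o(1),$$
where the error is uniform. By (a) and (b), $\operatorname{Re}\Psi\ge\min\{r,r'\}/2-o(1)$ there, and hence on $\mathbb C^+$.

After symmetrising, $\Psi$ lies in $\mathcal P$ and agrees with $F$ at the nodes. By (14), $\log(1/\delta(\ell+h))\ge(c+o(1))/(bh^2)$. Let $c\uparrow\underline\Theta$. ∎

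The two constants differ only through a strict versus a non-strict inequality. The next result shows that they typically agree.

**Proposition 2 (Exact constant).** Let the network be radial, with rational loads and rational $\Phi$. Add the same $a\ge0$ to $\mathbf R/\mathbf L$ and $\mathbf G/\mathbf C$ on every line, keeping $\mathbf L$ and $\mathbf C$ fixed. Then $\underline\Theta=\overline\Theta$ for all but countably many $a$.

*Proof.* The homomorphism $\sharp$ sends the loads, $\Phi$ and $Z_c$ to constants independent of $a$. The added loss shifts each $(e^{-\gamma x})^\sharp$ by $s\mapsto s+a$. It therefore replaces $H_\xi(s)$ by $H_\xi(s+a)$.

For $a'>a$, the function $H_\xi(\cdot+a')$ is a Poisson average of vertical translates of $H_\xi(\cdot+a)$. The Poisson kernel dominates a positive multiple of the Fejér kernel with spectrum $[-t_0,t_0]$. Averaging against that Fejér kernel removes all echo terms and leaves $\Phi(\infty)>0$.

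The index $\lambda_T$ is superadditive and invariant under vertical translation. So $\mu(c)\ge0$ at loss $a$ implies $\mu(c)>0$ at loss $a'$, whence $\overline\Theta(a)\le\underline\Theta(a')$. The open intervals $(\underline\Theta(a),\overline\Theta(a))$ are thus disjoint, and only countably many are non-empty. ∎

## V. Case Studies

### A. A critical fault resistance

Take one distortionless line, so that $\gamma=s+a$ and $Z_c$ is constant. The sensor is at $d=0$, across a resistor with reflection coefficient $\varrho$, where $0<|\varrho|<1$. A matched source is at $d=L$, and the true fault is a resistor $R_f$. Then
$$q=0,\qquad Z_d=\tfrac12Z_c\,(1+\varrho e^{-2\gamma d}),$$
$$H_\xi=R_f+\tfrac12Z_c\,\varrho\,e^{-2a\ell}(1-e^{-2j\xi})\,e^{-2\ell s}.$$
It follows that $\mu_\infty=R_f-R^\star$, where
$$R^\star:=Z_c\,|\varrho|\,e^{-2a\ell}.$$

Suppose first that $\sigma\le0$. If $R_f>R^\star$, the location is not identifiable, even from exact data.

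If $R_f<R^\star$, the constant in Theorem 3 can be computed. For $2\ell n<T\le2\ell(n+1)$, the operator $[e^{-2\ell s}]_T$ decomposes into nilpotent shift matrices, the largest of size $n+1$. Its numerical range is therefore the disc of radius $\cos\frac\pi{n+2}$ [16], and
$$\lambda_T(H_\xi)=R_f-R^\star|\sin\xi|\cos\frac\pi{n+2}.$$
Provided that $R_f/R^\star$ is none of these cosines,
$$\underline\Theta=\overline\Theta=2\ell\,\min_n\ n\arcsin^2\!\left(\frac{R_f}{R^\star\cos\frac\pi{n+2}}\right).$$
The minimum runs over those $n\ge1$ for which the argument is less than one. It diverges as $R_f\uparrow R^\star$.

Now suppose that $\sigma>0$. Here $\varphi(d)-\omega_0d$ equals $\arg(1+\varrho e^{-2(a+j\omega_0)d})$ plus a constant. Its derivative at $d=0$ is $-2\omega_0\varrho/(1+\varrho)\neq0$. On a sufficiently short line it is therefore injective modulo $\pi$, and $k\neq0$. By Proposition 1 and Theorem 2, the location is unique for every $R_f$, with resolution of order $1/\log(1/\varepsilon)$. The same fault can thus be identifiable in one quarter-cycle and unidentifiable in the next.

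### B. Balanced three-phase faults

Consider a three-phase network that a constant real orthogonal transformation splits into three networks satisfying Assumption 1, the first two with identical lines and loads. This is the case for transposed lines with balanced loads. Let the pre-fault modal voltage be
$$m(d)\,\big(\cos(\omega_0t+\varphi(d)),\ \sin(\omega_0t+\varphi(d)),\ 0\big)^\top,\qquad\omega_0>0.$$
All three voltages are measured at the sensor node. In (4), let $\Psi$ range over all bounded positive-real $3\times3$ matrices.

**Corollary 1.** Let the true fault be $\Phi I_3$, with $\Phi$ as in Assumption 2. Suppose that $m(\ell)\neq0$, that $\ell$ is regular for the first mode, and that no modal $g_\ell$ vanishes on $K$. Then both clauses of Theorem 3 hold for every $t_f\in(0,T_f)$, with $H_\xi$ and travel times computed from the first mode.

*Proof.* The vector $E$ is a scalar multiple of $y(s):=O\,(s,\omega_0,0)^\top/(s+\omega_0)$, where $O$ is a rotation of the first two coordinates. The function $y$ is bounded and tends to a unit vector $y_\infty$ as $|s|\to\infty$. In the first two coordinates, $E_{d,\theta}=\mathsf OE$, where $\mathsf O$ is a constant scaled rotation with $\|\mathsf O-I\|\le C(|h|+|\theta-t_f|)$.

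Define $F$ block-diagonally. Its upper block is (7) with $\mathsf O$ in place of $E_{d,\theta}/E$, and its last entry is $1$. The computation in Lemma 3 shows that the misfit is comparable to $\|D\|_K$, where
$$2D:=2(I+\Psi)^{-1}(F-\Psi)y=S(I+F)y-(I-F)y,$$
and $S=(I+\Psi)^{-1}(I-\Psi)$ is contractive.

Along a rival sequence with $\theta_n\to\theta$, normality gives $\operatorname{Re}(y^*F_*y)\ge0$ on $\mathbb C^+$. So the real part of $(\Phi+Z_\ell)e^{-(\theta-t_f)s}\,y^*\mathsf Oy$ is bounded below by a positive constant. Up a vertical line, $y^*\mathsf Oy$ converges, necessarily to a non-zero limit. As before, this forces $\theta=t_f$.

The bound (11) now holds without its rational factor. Under the rescalings in Lemma 6 and Theorem 3, $F_ny\to fy_\infty$ with the same scalar limits $f$. The proof of Lemma 4 then applies with $y_\infty^*Sy_\infty$ in place of $S$, which gives the lower bound on $\delta$.

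Finally, $\theta=t_f-h$ gives $F=\operatorname{diag}(G_h,G_h,1)+O(h)$. This proves Clause 1. Adding the correction $B\sum M_ip_i$ to the first two diagonal entries gives the upper bound in Clause 2. ∎

## VI. Concluding Remarks

With one sensor, passivity reveals the position of a fault through three mechanisms. Moving zeros give a power law. A falling pre-fault voltage fixes the inception angle and gives a logarithmic law. Strong echoes give a square-root logarithmic law. At a regular location with rising or constant voltage and weak echoes, a continuum of passive faults produces the same signal.

The results have limits. The laws are local in position and asymptotic in $\varepsilon$, and they assume an exact network model. The following borderline cases are not covered:

- inception exactly at a voltage peak or zero crossing;
- $k=0$ in Theorem 2, or $\mu_\infty=0$ in Theorem 3;
- a moving zero at $\sigma$;
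- locations on cycles that have no moving zeros but are not regular.

Unbalanced multiconductor faults are also not covered. The simulations in [1] concern such a fault, so the threshold $R^\star$ is not claimed to explain the loss of accuracy observed there. It does show that a loss of this kind can be intrinsic to the problem.
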